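\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\fas}{\operatorname{fas}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Ranking without clustering - minimum feedback arc sets of planted partition tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Choromanski's planted partition model, the $N$ vertices of a tournament are split into hidden domains. Inside a domain, each edge agrees with a hidden ranking with probability $(1+\gamma)/2$. Edges between domains say nothing about these rankings. The model was proposed as one in which backward edges should be minimized only after the domains have been found. We ask what happens if they are minimized straight away.

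We prove that a minimum feedback arc set ordering inverts $O(N/\gamma^2)$ pairs of each domain in expectation, whatever the size of the domain and whatever the edges outside it. Even for a single domain this is new: it removes a logarithmic factor from the analysis of maximum likelihood in noisy sorting, and answers the full-observation case of a question of Mao, Weed and Rigollet. When the edges between domains are fair coin tosses, we also determine the order of the second term of the minimum feedback arc set. For $k$ domains of size $n$ it is
$k^{3/2}n\log^{3/4}(2n)+\min\{k^2n/\gamma,\,(kn)^{3/2}\}$,
which connects the Spencer--de la Vega theorem with the Leighton--Shor matching exponent. It follows that the fraction of misranked pairs has order exactly $\min\{1,k/(\gamma^2n)\}$ once $n$ is large and $k/\gamma^2\ge C\log^{3/2}n$.
\end{abstract}

\section{Introduction}

\subsection{Background}

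A \textit{preference tournament} records which of any two objects is preferred. The classical way to turn it into a ranking, due to Kemeny and Slater \cite{kemeny,slater}, is to order the vertices so that as few edges as possible point backwards. This is the \textit{minimum feedback arc set problem}. On tournaments it is NP-hard \cite{alon} but has a polynomial-time approximation scheme \cite{kms}.

Choromanski \cite{chor} considered tournaments that have no good global ranking. The objects fall into unknown domains, and only comparisons within a domain are reliable. His algorithm finds the domains approximately and then runs the \textit{QuickSort} procedure of \cite{am} on each of them. He argues that \textit{QuickSort} fails without the clustering step. He extends this conclusion to other methods that look for few backward edges, on the grounds that every ordering has quadratically many.

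The last fact does not tell us where the backward edges of the best ordering lie. That ordering exploits the noise between domains as far as it can. It may do so by \textit{interleaving} the domains, which is harmless, or by \textit{scrambling} them internally, which is not. How much does it gain from each, and how many pairs does it misrank as a result?

\subsection{Our contribution - the price of not clustering}

We first show that the damage to any one domain is $O(N/\gamma^2)$ inversions. There is no logarithmic factor and no assumption on the number of domains, their sizes or the heterogeneity level. The edges that do not touch the domain may be arbitrary.

The difficulty is that the positions of all other vertices adapt to the edges leaving the domain, and there are too many such positions for a union bound. We therefore never estimate the optimum itself. We compare it with the optimum over orderings that rank the domain correctly, through a chain of intermediate optimization problems. Consecutive problems differ by an involution that preserves the law of the noise, and convex concentration shows that such a step gains little.

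We then take the edges between domains to be fair coin tosses and find both gains up to constant factors. A domain of size $n$ contributes $\sqrt{nN}\log^{3/4}(2n)$ through interleaving and $\min\{N/\gamma,n\sqrt N\}$ through scrambling. When the second term dominates, the optimal ordering has to scramble, and our first bound is tight. With $k$ equal domains, skipping the clustering then multiplies the error by order $k$, until the error reaches a constant.

\subsection{Related work - noisy sorting and random tournaments}

With one domain the model is \textit{noisy sorting}. Braverman and Mossel \cite[Lemma 10]{bm} showed that an optimal ordering has $O(n\gamma^{-2}\log(2/\gamma))$ inversions. Mao, Weed and Rigollet \cite{mwr} proved that the minimax rate is $\min\{n/\gamma^2,n^2\}$ for $\gamma$ bounded away from $1$, and attained it by maximizing the likelihood over a net of permutations. They left open whether the logarithm can be removed for the maximum likelihood estimator itself \cite[Section 6.1]{mwr}. We remove it when all pairs are observed. Their question also covers partial observations, which we do not treat.

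Kunisky, Spielman, Wein and Yu \cite{kswy} studied one ranked community of size $n$ in an otherwise uniformly oriented graph. For tournaments they recover it by a spectral method when $\gamma n\gg\sqrt N$, and give low-degree evidence of hardness polynomially below that scale. Their estimators look for the community, whereas the rule studied here ignores it.

When all domains are singletons, the minimum feedback arc set has size $\frac12\binom N2-\Theta(N^{3/2})$, by theorems of Spencer \cite{spencer} and de la Vega \cite{vega}. Our recursive splitting of a permutation is in the spirit of de la Vega's proof. The exponent $3/4$ comes from up-right matching, where the lower bound is due to Shor \cite{shor} and the upper bound to Leighton and Shor \cite{ls} and to Rhee and Talagrand \cite{rt}. Finer asymptotics for continuum versions appear in \cite{op,cop}. Our Lemma~\ref{stair} is a matrix form of the up-right matching theorem, and we claim no novelty for it.

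The rest of the paper has the following structure:
\begin{itemize}
\item Section 2 defines the model.
\item Section 3 describes the ranking rule and two procedures used to analyze it.
\item Section 4 states the results.
\item Section 5 lists what remains open.
\item The Appendix contains the proofs.
\end{itemize}

\section{The model}

\subsection{Domains of a random tournament}

Let $T$ be a tournament on a set $V$ of $N$ vertices, with independently oriented edges. Probabilities $0$ and $1$ are allowed. Let $0<\gamma\le1$. A set $D\subseteq V$ with a \textit{canonical ordering} is a \textit{$\gamma$-domain} if:
\begin{itemize}
\item $\PP(u\to v)\ge(1+\gamma)/2$ whenever $u,v\in D$ and $u$ is canonically earlier than $v$, and
\item for each $w\notin D$, the probability $\PP(u\to w)$ is the same for all $u\in D$.
\end{itemize}
In the model of \cite{chor}, a domain with error probability $p_i<1/2$ is a $(1-2p_i)$-domain, for any choice of the probabilities $p_{i,j}$ between domains.

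An \textit{ordering} is a bijection $\sigma:V\to[N]=\{1,\dots,N\}$. The least number of backward edges of an ordering is $\fas(T)$. If $\sigma$ has $\fas(T)+e$ backward edges, we write $\exc(\sigma)=e$, and we call $\sigma$ \textit{optimal} if $e=0$. Let $\inv_D(\sigma)$ be the number of pairs of $D$ that $\sigma$ orders non-canonically. We say that $\sigma$ is \textit{sorted on $D$} if this number is zero.

\subsection{The fair model}

In the \textit{fair model}, $V$ is partitioned into domains $D_1,\dots,D_k$ of sizes $n_1,\dots,n_k$. An edge inside $D_i$ contradicts the canonical ordering with probability exactly $p_i=(1-\gamma_i)/2$. An edge between domains takes each direction with probability $1/2$. A fixed ordering that is sorted on every domain has on average
\[
\mu=\frac12\sum_{i<j}n_in_j+\sum_ip_i\binom{n_i}2
\]
backward edges. We write $\inv_i=\inv_{D_i}$. The \textit{error} of an ordering is the fraction of within-domain queries that it answers wrongly:
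\[
\err(\sigma)=\sum_i\inv_i(\sigma)\Big/\sum_i\binom{n_i}2 .
\]

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Constants with subscripts are fixed. Logarithms are natural.

\section{The Algorithms}

The ranking rule has no parameters and does not look for domains.

\begin{quote}
\textbf{Algorithm 1 - GlobalRanking}\\
\textbf{Input:} a tournament $T$.\\
\textbf{Output:} any optimal ordering of $T$. All queries are answered according to it.
\end{quote}

The other two procedures know the domains and are used only in the proofs. For the first, identify a domain $D$ with $[n]$ in canonical order. Let $\sigma^*$ be the ordering obtained by sorting $D$ within the positions that it occupies in $\sigma$. Let $\rho_\sigma(u)\in[n]$ be the rank of $u$ among the vertices of $D$ under $\sigma$, and put
\[
\delta_\sigma(t)=|\{u\le t:\rho_\sigma(u)>t\}| .
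\]
For an interval $K\subseteq[n]$, a \textit{$K$-swap of size $j\ge1$} is a permutation $\tau$ of $V$ specified by elements $u_1<\dots<u_{2j}$ of $K$. It exchanges $u_i$ with $u_{j+i}$ for $i=1,\dots,j$ and fixes all other vertices. Fix a list $K_1,\dots,K_\nu$ of all intervals of $[n]$ with at least two elements, in order of nonincreasing size.

\begin{quote}
\textbf{Algorithm 2 - Unscramble}\\
\textbf{Input:} an ordering $\sigma$ and a domain $D=[n]$.\\
\textbf{Output:} the ordering $\sigma^*$.\\
Set $\pi=\sigma$ and declare $[n]$ a \textit{node}. Go through the list. Whenever the current interval $K=\{s+1,\dots,s+m\}$ is a node:
\begin{enumerate}
\item choose an integer $t$ with $m/3\le t-s\le2m/3$ that minimizes $\delta_\sigma(t)$;
\item let $\tau$ be the $K$-swap specified by those $u\in K$ with $u\le t<\rho_\pi(u)$ or $\rho_\pi(u)\le t<u$, or the identity if there are none;
\item replace $\pi$ by $\pi\circ\tau$;
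\item declare $\{s+1,\dots,t\}$ and $\{t+1,\dots,s+m\}$ nodes, the \textit{children} of $K$.
\end{enumerate}
Return $\pi$.
\end{quote}

The second procedure builds the orderings used in the lower bounds.

\begin{quote}
\textbf{Algorithm 3 - Insert}\\
\textbf{Input:} an ordering $\sigma_0$ sorted on every domain, a union of domains $\{w_1,\dots,w_b\}$ listed according to $\sigma_0$ (the \textit{backbone}), and a slot $x_u\in\{0,\dots,b\}$ for every other vertex $u$.\\
\textbf{Output:} the ordering that keeps the backbone in this order and places each $u$ after exactly $x_u$ backbone vertices. Vertices with equal slots are ordered according to $\sigma_0$.
\end{quote}

\section{Main theoretical results}

The first theorem concerns one domain in arbitrary surroundings.

\begin{theorem}\label{main}
Let $D$ be a $\gamma$-domain of size $n$ in a random tournament on $N$ vertices. Then
\[
\E\max_{\sigma\ \mathrm{optimal}}\inv_D(\sigma)\le\frac{CN}{\gamma^2}.
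\]
Moreover, for every $t\ge0$, with probability at least $1-e^{-t^2}$ all orderings $\sigma$ satisfy
\[
\inv_D(\sigma)\le\frac{CN}{\gamma^2}+\frac{2\exc(\sigma)+3t\sqrt{nN}}{\gamma}.
\]
\end{theorem}

Taking $D=V$ shows that maximum likelihood attains the minimax rate of \cite{mwr} for fully observed noisy sorting. In the model of \cite{chor} with $k\le N/2$ domains and all $p_i\le(1-\gamma)/2$, the expected error of \textit{GlobalRanking} is $O(k^2/(\gamma^2N))$, because $\sum_i\binom{n_i}2\ge N^2/(4k)$. The second inequality also covers approximate minimizers, such as those produced by the scheme of \cite{kms}.

The next theorem measures the two ways of exploiting the noise. Put
\[
\Lambda_1=\sum_{i=1}^k\sqrt{n_iN}\,\log^{3/4}(2n_i),\qquad
\Lambda_2=\sum_{i=1}^k\min\Big\{\frac N{\gamma_i},\,n_i\sqrt N\Big\}.
\]

\begin{theorem}\label{value}
In the fair model with $n_i\le3N/4$ for all $i$,
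\[
c(\Lambda_1+\Lambda_2)\le\mu-\E\fas(T)\le C(\Lambda_1+\Lambda_2).
\]
\end{theorem}

Singleton domains give the Spencer--de la Vega order $N^{3/2}$. At the other extreme, two transitive tournaments of size $n$ joined by fair coin tosses have
\[
\E\fas(T)=\frac{n^2}2-\Theta(n\log^{3/4}n).
\]
Reversing an edge changes $\fas(T)$ by at most one, so its fluctuations are $O(N)$. Since $\Lambda_1\ge cN\log^{3/4}N$, the estimate also holds for $\fas(T)$ itself with probability $1-o(1)$.

The last theorem shows that Theorem~\ref{main} must depend on $N$ and not just on $n$.

\begin{theorem}\label{error}
Consider the fair model with $k\ge2$ domains of size $n\ge2$ and with $\gamma_i=\gamma$ for all $i$. Let $\hat\sigma$ be an optimal ordering, with ties broken in any way. Then
\[
\E\err(\hat\sigma)\le C\min\Big\{1,\frac k{\gamma^2n}\Big\}.
\]
There is an absolute constant $C_1$ such that, if $\min\{n,k/\gamma^2\}\ge C_1\log^{3/2}(2n)$, then also
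\[
\E\err(\hat\sigma)\ge c\min\Big\{1,\frac k{\gamma^2n}\Big\}.
\]
In particular, if $n\to\infty$ and $k,\gamma$ depend on $n$ arbitrarily, the expected error tends to zero if and only if $k=o(\gamma^2n)$.
\end{theorem}

The last condition is equivalent to $\gamma n\gg\sqrt N$. So exact minimization, although NP-hard in general, breaks down at the scale that \cite{kswy} identifies as the limit of efficient algorithms for a single community.

\section{Conclusions and future work}

A minimum feedback arc set ordering ranks hidden domains well without identifying them. Its guarantee is that of noisy sorting, with the size of the domain replaced by the size of the whole tournament.

We have not proved a matching lower bound on the error when $k/\gamma^2<C_1\log^{3/2}(2n)$. In that range the gain from interleaving hides the gain from scrambling, and our comparison of the two is inconclusive. Theorems~\ref{main} and \ref{value} have no such restriction. It would also be interesting to extend Theorem~\ref{main} to partially observed tournaments and to bound the largest displacement of a single vertex.

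\section{Appendix}

\subsection{Introduction}

Theorem~\ref{main} will follow from a more general comparison inequality, Theorem~\ref{compare}. Together with an estimate for random staircases, the same inequality gives Theorems~\ref{value} and \ref{error}.

For an antisymmetric matrix $X$ indexed by $V$, define the \textit{score}
\[
\ip X\sigma=\sum_{\sigma(u)<\sigma(v)}X_{uv}.
\]
The matrix of a tournament has $X_{uv}=1$ when $u\to v$. Its score is $\binom N2$ minus twice the number of backward edges.

For a permutation $\tau$ of $V$, put $X^\tau_{uv}=X_{\tau(u)\tau(v)}$. If $\tau$ is an involution, then $\ip{X^\tau}\sigma=\ip X{\sigma\circ\tau}$. We call a random antisymmetric matrix $X$ \textit{$D$-symmetric} if:
\begin{itemize}
\item its entries lie in $[-1,1]$ and are independent over unordered pairs, and
\item $X^\tau$ has the law of $X$ whenever $\tau$ fixes every vertex outside $D$.
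\end{itemize}
Finally, $d(\sigma,\sigma')$ is the number of pairs that $\sigma$ and $\sigma'$ order differently.

\subsection{Tools}

We use the following published results.
\begin{itemize}
\item[(T1)] \textit{Diaconis--Graham} \cite{dg}. We have $d(\sigma,\sigma')\le\sum_u|\sigma(u)-\sigma'(u)|$.
\item[(T2)] \textit{Convex concentration} \cite{tal}. Let $g:\mathbb R^m\to\mathbb R$ be convex and $L$-Lipschitz for the Euclidean norm, and let $\varepsilon$ be uniform on $\{\pm1\}^m$. Then $g(\varepsilon)$ differs from its median by at least $y$ with probability at most $4e^{-y^2/(16L^2)}$.
\item[(T3)] \textit{Bounded differences} \cite{mcd}. If $Z$ is a function of $m$ independent variables, each of which can change it by at most $L$, then $\PP(Z\ge\E Z+y)\le e^{-2y^2/(mL^2)}$.
\item[(T4)] \textit{Sudakov--Fernique} \cite{at}. If finite centered Gaussian processes satisfy $\E(Y_s-Y_t)^2\le\E(Y'_s-Y'_t)^2$ for all $s,t$, then $\E\max Y\le\E\max Y'$.
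\item[(T5)] \textit{Mean central limit theorem} (Esseen; see \cite{gold}). Consider a sum of $v$ i.i.d.\ variables with mean $0$, variance $1$ and third absolute moment $\beta$. It can be coupled with an $N(0,v)$ variable so that their expected distance is at most $C\beta$.
\item[(T6)] \textit{Up-right matching} \cite{ls,rt}. Give independent fair signs to $m\ge1$ independent uniform points of the unit square. Maximize, over nondecreasing functions, the sum of the signs below the graph. The expected maximum is at most $C\sqrt m\log^{3/4}(2m)$.
\end{itemize}

\subsection{Proof of Theorem~\ref{main}}

Let $D=[n]$ and write $\inv=\inv_D$. The first lemma bounds the effect of one involution on a whole optimization problem. The bound does not depend on the number of competing orderings.

\begin{lemma}\label{swap}
Let $X$ be $D$-symmetric and let $\tau$ be an involution fixing every vertex outside $D$. Let $R>0$, and let $\mathcal A$ be a nonempty set of orderings with $d(\sigma,\sigma\circ\tau)\le R$ for all $\sigma\in\mathcal A$. For a deterministic $h:\mathcal A\to\mathbb R$, put $F(X)=\max_{\sigma\in\mathcal A}[\ip X\sigma+h(\sigma)]$. Then for all $y\ge0$,
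\[
\E\big(F(X^\tau)-F(X)-y\big)_+\le C\sqrt R\,e^{-y^2/(128R)}.
\]
\end{lemma}

\begin{proof}
The involution $\tau$ splits the unordered pairs of vertices into orbits $O$ of size one or two. Let $X_O$ agree with $X$ on $O$ and vanish elsewhere. Take fair signs $\varepsilon_O$, independent of each other and of $X$, and put
\[
X(\varepsilon)=\sum_O\Big(\frac{X_O+X_O^\tau}2+\varepsilon_O\frac{X_O-X_O^\tau}2\Big).
\]
The matrices $X_O$ are independent, and $X_O^\tau$ has the law of $X_O$. Hence $X(\varepsilon)$ has the law of $X$. Also $X(\varepsilon)^\tau=X(-\varepsilon)$.

Fix $X$. The function $g(\varepsilon)=F(X(\varepsilon))$ is a maximum of affine functions, one for each $\sigma\in\mathcal A$. The coefficient of $\varepsilon_O$ is $\frac12(\ip{X_O}\sigma-\ip{X_O}{\sigma\circ\tau})$. Its absolute value is at most the number $e_O$ of pairs of $O$ on which $\sigma$ and $\sigma\circ\tau$ disagree. Since $e_O\le2$, we have $\sum_Oe_O^2\le2R$. Thus $g$ is convex and $\sqrt{2R}$-Lipschitz.

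The variables $g(\varepsilon)$ and $g(-\varepsilon)$ have a common median, so (T2) gives
\[
\PP\big(g(-\varepsilon)-g(\varepsilon)\ge z\big)\le8e^{-z^2/(128R)}.
\]
Average over $X$ and integrate over $z\ge y$.
\end{proof}

We now give each swap a cost large enough to pay for a union bound in Lemma~\ref{swap}. Put $\kappa=N/n$. For a $K$-swap $\tau$ of size $j$, where $|K|=m$, let
\[
H=j\log(em/j).
\]
Then $H\ge j$ and $H\ge\log(em)$. The number of $K$-swaps of size $j$ is $\binom m{2j}\le e^{2H}$. Let $a=a(\pi,\tau)$ be the least integer $a\ge0$ with $d(\pi,\pi\circ\tau)\le\kappa2^a$, and define
\[
\cost_K(\pi,\tau)=32\sqrt{\kappa2^a(H+a)}.
\]
The identity has cost zero. Note that $\cost_K(\pi,\tau)=\cost_K(\pi\circ\tau,\tau)$.

\begin{lemma}\label{route}
On input $\sigma$, \textit{Unscramble} returns $\sigma^*$. The total cost of its swaps is at most $C\sqrt{N\inv(\sigma)}+C\sqrt{nN}$.
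\end{lemma}

\begin{proof}
\textit{Correctness.} Any two nodes are nested or disjoint, and a node is processed before its children. By induction, $\rho_\pi(K)=K$ when the node $K$ is reached. Indeed, if this holds for $K$, then the two kinds of elements in step 2 are equally numerous. The swap exchanges one kind with the other, so the property then holds for both children, and swaps in disjoint nodes preserve it. The leaves are singletons and $D$ always occupies the same positions. Hence the output is $\sigma^*$.

\textit{Sizes of the swaps.} Let $j_K\le|K|/2$ be the size of the swap at $K$, with $j_K=0$ for the identity. Each transposition in a swap exchanges the ranks of an inverted pair, and this cannot increase any $\delta_\pi(t)$. So $j_K\le\delta_\sigma(t)$ for the chosen $t$. Step 1 has at least $|K|/4$ candidates, all in $K$. Therefore
\begin{equation}\label{eq:j}
j_K|K|\le4\Delta_K,\qquad\text{where }\Delta_K=\sum_{t\in K}\delta_\sigma(t).
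\end{equation}
At least $\rho_\sigma(u)-u$ elements larger than $u$ are ranked before $u$, so
\[
\Delta_{[n]}=\sum_u(\rho_\sigma(u)-u)_+\le\inv(\sigma).
\]

\textit{Cost of one swap.} Let $z_1<\dots<z_n$ be the positions occupied by $D$. For $K=\{s+1,\dots,s+m\}$ put
\[
M_K=z_{s+m}-z_{s+1}+\kappa m,\qquad x=\frac{M_K}{\kappa m}\ge1 .
\]
The numbers $M_K$ of disjoint subintervals of an interval $J$ sum to at most $M_J$, and $M_{[n]}\le2N$.

Suppose $j=j_K\ge1$. The swap moves $2j$ vertices by at most $M_K$ positions each. By (T1) and the minimality of $a$, we get $\kappa2^a\le4jM_K$. Thus $2^a\le2m^2x$ and $a\le C(H+\log x)$. The cost is therefore at most
\begin{equation}\label{eq:cost}
C\sqrt{jM_KH}+C\sqrt{jM_K\log x}.
\end{equation}
If $x\le m^8$, the second term is at most a constant times the first. If $x>m^8$, the inequality $\log x\le4x^{1/4}$ gives
\[
\sqrt{jM_K\log x}\le2\sqrt\kappa\,m\,x^{5/8}\le\frac{2M_K}{\sqrt\kappa\,m^3}.
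\]
Nodes of a given size are disjoint, so these terms sum to at most $CN/\sqrt\kappa=C\sqrt{nN}$.

\textit{Summation.} It remains to sum the first term of \eqref{eq:cost}. We use a stopping argument of Calder\'on--Zygmund type, starting from
\begin{equation}\label{eq:three}
\sqrt{jM_KH}=j\sqrt{M_K\log(em/j)}\le C\,(j/m)^{3/4}\,m\sqrt{M_K}.
\end{equation}
The descendants of a node $J$ in generation $g$ are disjoint and have sizes at most $(2/3)^g|J|$. Their squared sizes thus sum to at most $(2/3)^g|J|^2$. Applying Cauchy--Schwarz in each generation gives
\begin{equation}\label{eq:desc}
\sum_{\text{nodes }K\subseteq J}|K|\sqrt{M_K}\le\sum_{g\ge0}(2/3)^{g/2}|J|\sqrt{M_J}\le C|J|\sqrt{M_J}.
\end{equation}
For $i\ge1$, let $\mathcal K_i$ consist of the nodes with $2^{-i-1}<j_K/|K|\le2^{-i}$. Its maximal members $J$ are disjoint, and they satisfy $|J|^2\le2^{i+3}\Delta_J$ by \eqref{eq:j}. By \eqref{eq:desc} and Cauchy--Schwarz,
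\[
\sum_{K\in\mathcal K_i}|K|\sqrt{M_K}\le C\Big(\sum_J|J|^2\Big)^{1/2}\Big(\sum_JM_J\Big)^{1/2}\le C\,2^{i/2}\sqrt{N\inv(\sigma)}.
\]
So the terms \eqref{eq:three} with $K\in\mathcal K_i$ sum to at most $C2^{-i/4}\sqrt{N\inv(\sigma)}$. Summing over $i$ finishes the proof.
\end{proof}

The two lemmas combine into the comparison inequality. The expected maximum on its right-hand side has coefficient exactly one. This is essential, since that maximum can be far larger than the other terms.

\begin{theorem}\label{compare}
There is an absolute constant $C_0$ with the following property. Let $X$ be $D$-symmetric. Let $h$ be a deterministic function from the orderings sorted on $D$ to $\mathbb R\cup\{-\infty\}$, not identically $-\infty$. Then
\[
\E\max_\sigma\Big[\ip X\sigma+h(\sigma^*)-C_0\sqrt{N\inv(\sigma)}\Big]
\le\E\max_{\sigma=\sigma^*}\big[\ip X\sigma+h(\sigma)\big]+C_0\sqrt{nN}.
\]
\end{theorem}

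\begin{proof}
Let $h_\nu$ equal $h$ on orderings sorted on $D$ and $-\infty$ elsewhere. For $q=\nu,\dots,1$ define the deterministic functions
\[
h_{q-1}(\pi)=\max_\tau\big[h_q(\pi\circ\tau)-\cost_{K_q}(\pi,\tau)\big],
\]
where $\tau$ ranges over the $K_q$-swaps and the identity. Put $f_q=\max_\pi[\ip X\pi+h_q(\pi)]$. By Lemma~\ref{route},
\[
h_0(\sigma)\ge h(\sigma^*)-C\sqrt{N\inv(\sigma)}-C\sqrt{nN}.
\]
It therefore suffices to prove $\E f_0\le\E f_\nu+C\sqrt{nN}$.

Fix $q$ and let $m=|K_q|$. Substituting $\pi\circ\tau$ for $\pi$ gives
\[
f_{q-1}=\max_\tau\max_\pi\big[\ip{X^\tau}\pi+h_q(\pi)-\cost_{K_q}(\pi,\tau)\big].
\]
The identity contributes $f_q$. For a swap $\tau$ and an integer $a\ge0$, consider the orderings $\pi$ with $a(\pi,\tau)=a$ and $h_q(\pi)>-\infty$. If there are any, let $F_{\tau,a}(X)$ be the maximum of $\ip X\pi+h_q(\pi)$ over them. Since $F_{\tau,a}(X)\le f_q$,
\[
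f_{q-1}\le f_q+\sum_{\tau,a}\Big(F_{\tau,a}(X^\tau)-F_{\tau,a}(X)-32\sqrt{\kappa2^a(H+a)}\Big)_+ .
\]
Apply Lemma~\ref{swap} with $R=\kappa2^a$, and group the swaps by their size $j$:
\[
\E f_{q-1}-\E f_q\le C\sum_{1\le j\le m/2}\ \sum_{a\ge0}e^{2H}\sqrt{\kappa2^a}\,e^{-8(H+a)}
\le C\sqrt\kappa\sum_{1\le j\le m/2}e^{-6H}\le\frac{C\sqrt\kappa}{m^3}.
\]
The last step uses $6H\ge3j+3\log m$. There are at most $n$ intervals of each size, so the sum over $q$ is at most $Cn\sqrt\kappa=C\sqrt{nN}$.
\end{proof}

From now on $X$ is the matrix of $T$. Let $X^D$ agree with $X$ on $D\times D$ and vanish elsewhere. This matrix is not $D$-symmetric, so we treat it separately. Note that $\ip{X^D}{\sigma^*}$ does not depend on $\sigma$.

\begin{lemma}\label{inside}
Let $D$ be a $\gamma$-domain. There is a function $B\ge0$ of the edges inside $D$ such that all orderings $\sigma$ satisfy
\[
\ip{X^D}\sigma\le\ip{X^D}{\sigma^*}-2\gamma\inv(\sigma)+2C_0\sqrt{N\inv(\sigma)}+B .
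\]
Moreover $\E B\le2C_0\sqrt{nN}$, and reversing one edge changes $B$ by at most $4$.
\end{lemma}

\begin{proof}
Let $W=X^D-\E X^D$ and
\[
B=\max_\sigma\Big[\ip W\sigma-\ip W{\sigma^*}-2C_0\sqrt{N\inv(\sigma)}\Big].
\]
Each inversion lowers the score of $\E X^D$ by at least $2\gamma$, which gives the stated inequality. Reversing an edge changes each of the two scores in the definition of $B$ by $2$.

The entries of $W$ are independent, centered and in $[-2,2]$, and $B$ is convex in each of them. So $\E B$ does not decrease when we replace them, one at a time, by independent uniform elements of $\{\pm2\}$. A matrix of fair signs on the pairs of $D$ is $D$-symmetric. Theorem~\ref{compare} with $h=0$ now gives the bound on $\E B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Condition on the edges with no endpoint in $D$. By the second property of a $\gamma$-domain, $X-X^D$ is $D$-symmetric. Put
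\[
A=\max_\sigma\Big[\ip{X-X^D}\sigma-C_0\sqrt{N\inv(\sigma)}\Big]-\max_{\sigma=\sigma^*}\ip{X-X^D}\sigma .
\]
By Theorem~\ref{compare}, $\E A\le C_0\sqrt{nN}$. The definition of $A$ and Lemma~\ref{inside} show that every $\sigma$ satisfies
\[
\ip X\sigma\le\max_{\pi=\pi^*}\ip X\pi-2\gamma\inv(\sigma)+3C_0\sqrt{N\inv(\sigma)}+A+B .
\]
The left-hand side equals $\max_\pi\ip X\pi-2\exc(\sigma)$. Also $3C_0\sqrt{N\inv(\sigma)}\le\gamma\inv(\sigma)+CN/\gamma$. Hence
\[
\gamma\inv(\sigma)\le\frac{CN}\gamma+2\exc(\sigma)+A+B .
\]
Since $\E(A+B)\le3C_0\sqrt{nN}\le3C_0N/\gamma$, the first claim follows.

The variable $A+B$ depends on at most $nN$ remaining edges, and each changes it by at most $4$. By (T3), it exceeds its mean by $3t\sqrt{nN}$ with probability at most $e^{-t^2}$. This gives the second claim.
\end{proof}

\subsection{Random staircases}

Interleaving a sorted domain with a fixed list amounts to choosing a staircase in a matrix. For an $n\times b$ matrix $\xi$, put
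\[
S(\xi)=\max_{0\le x_1\le\dots\le x_n\le b}\ \sum_{u=1}^n\sum_{v\le x_u}\xi_{uv}.
\]
Let $\Gamma(r)$ be the expectation of $S$ for an $r\times r$ matrix of independent standard Gaussians. We need the following form of the up-right matching theorem. Its lower bound adapts the triangle construction of Shor \cite{shor}.

\begin{lemma}\label{stair}
\begin{itemize}
\item[(a)] $\Gamma(r)\le Cr\log^{3/4}(2r)$ for all $r\ge1$.
\item[(b)] If $\xi$ is an $n\times b$ matrix of independent fair signs and $n\le4b$, then $\E S(\xi)\ge c\sqrt{nb}\log^{3/4}(2n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Changing the entries of a matrix changes $S$ by at most the sum of the absolute changes. We use this with (T5) in both parts.

(a) Place a Poisson number of signed uniform points, with mean $r^4$, in the unit square. Divide the square into $r\times r$ equal cells, and let $\xi$ record the sum of the signs in each. By (T6), $\E S(\xi)\le Cr^2\log^{3/4}(2r)$. The entries of $\xi$ are independent. Each is a sum of $r^2$ independent copies of one fixed compound Poisson variable with mean $0$ and variance $1$. By (T5), $r\Gamma(r)\le\E S(\xi)+Cr^2$, which proves (a).

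(b) We first show that
\begin{equation}\label{eq:gamma}
\Gamma(r)\ge cr\log^{3/4}r\qquad\text{for }r\ge100 .
\end{equation}
Let $L=\lfloor\log_{100}r\rfloor$ and $\eta=1/(4\sqrt L)$. At level $\ell=0,\dots,L-1$, divide $[0,1]$ into intervals $Q$ of length $4^{-\ell}$. Let $\phi_Q$ be the tent function supported on $Q$ with slopes $\pm\eta$. Its integral is $\alpha_Q=\eta|Q|^2/4$. The numbers $\alpha_{Q'}$ with $Q'\subsetneq Q$ sum to at most $\alpha_Q/3$.

Start from $\psi_0(x)=x$ and set $\psi_{\ell+1}=\psi_\ell+\sum_Qs_Q\phi_Q$, summing over level $\ell$. Here $s_Q\in\{\pm1\}$ is arbitrary if $Q$ is \textit{live}, meaning that the slope of $\psi_\ell$ on $Q$ lies in $[1/2,3/2]$. Otherwise $s_Q=0$. Every resulting curve $\psi=\psi_L$ increases from $0$ to $1$ with slopes in $[1/4,7/4]$. The derivatives of the tents are orthogonal, so $\int(\psi_\ell'-1)^2\le L\eta^2=1/16$. Thus at least three quarters of the intervals at each level are live, for any choice of signs.

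Take independent standard Gaussians $\zeta$, indexed by an interval together with the signs of it and its ancestors. Put
\[
Y(\psi)=\sum_{Q\text{ live}}\sqrt{\alpha_Q}\;\zeta\big(Q,(s_{Q'})_{Q'\supseteq Q}\big).
\]
Choose the signs level by level, each time taking the larger of two fresh Gaussians. This shows that
\[
\E\max_\psi Y(\psi)\ge cL\sqrt\eta\ge cL^{3/4}.
\]

For two different curves $\psi$ and $\chi$, let $\alpha$ be the sum of $\alpha_Q$ over the maximal intervals $Q$ at which their signs differ. Such a $Q$ is live for both curves. On it, $\psi-\chi$ equals $\pm2\phi_Q$ plus finer tents of total $L^1$ norm at most $2\alpha_Q/3$. The terms of $Y$ for intervals not contained in such a $Q$ cancel. Therefore
\[
\|\psi-\chi\|_1\ge\tfrac43\alpha,\qquad\E\big(Y(\psi)-Y(\chi)\big)^2\le\tfrac83\alpha .
\]
Moreover $\frac43\alpha\ge\frac43\,16^{-L}/\sqrt L\ge8/r$, because $r\ge100^L$.

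Associate with $\psi$ the staircase $x_u(\psi)=\lfloor r\psi(u/r)\rfloor$. The step function equal to $x_u(\psi)/r$ on $((u-1)/r,u/r]$ is uniformly within $2/r$ of $\psi$. Hence
\[
\sum_u|x_u(\psi)-x_u(\chi)|\ge r^2\Big(\frac43\alpha-\frac4r\Big)\ge\frac23r^2\alpha\ge\frac{r^2}4\,\E\big(Y(\psi)-Y(\chi)\big)^2 .
\]
The left-hand side is the variance of the difference between the two Gaussian staircase sums. By (T4), $\Gamma(r)\ge\frac r2\E\max Y$, and \eqref{eq:gamma} follows.

Now let $n$ exceed a large constant, and put $r=\lfloor\sqrt n\rfloor\le b$. Take in $\xi$ an $r\times r$ array of blocks with $\lfloor n/r\rfloor$ rows and $\lfloor b/r\rfloor$ columns each. A block has $v\ge nb/(4r^2)$ entries. Choose the best staircase of blocks, and set $x_u=b$ in the leftover rows, which contribute zero on average. By (T5) and \eqref{eq:gamma},
\[
\E S(\xi)\ge\sqrt v\,\Gamma(r)-Cr^2\ge c\sqrt{nb}\log^{3/4}r-Cn .
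\]
Since $n\le2\sqrt{nb}$, this proves (b) for large $n$. For bounded $n$, use $\E S(\xi)\ge\E(\sum_{u,v}\xi_{uv})_+\ge c\sqrt{nb}$.
\end{proof}

\subsection{Proof of Theorem~\ref{value}}

Let $s_0=\sum_i\gamma_i\binom{n_i}2$. The quantity to estimate is
\[
\Phi=\E\max_\sigma\ip X\sigma-s_0=2\big(\mu-\E\fas(T)\big).
\]
Write $X^\times=X-\sum_iX^{D_i}$ for the matrix of edges between domains. It is $D_i$-symmetric for every $i$. The next lemma separates the two sources of gain.

\begin{lemma}\label{split}
In the fair model there is a random variable $Z$ with $\E Z\le s_0+C\Lambda_1$ such that all orderings $\sigma$ satisfy
\[
\ip X\sigma\le Z+\sum_i\Big(3C_0\sqrt{N\inv_i(\sigma)}-2\gamma_i\inv_i(\sigma)\Big).
\]
\end{lemma}

\begin{proof}
For $0\le i\le k$, let
\[
U_i=\max\Big\{\ip{X^\times}\sigma-C_0\sum_{l>i}\sqrt{N\inv_l(\sigma)}\ :\ \sigma\text{ is sorted on }D_1,\dots,D_i\Big\}.
\]
Apply Theorem~\ref{compare} with $D=D_i$. Take $h(\sigma)=-C_0\sum_{l>i}\sqrt{N\inv_l(\sigma)}$ if $\sigma$ is sorted on $D_1,\dots,D_{i-1}$, and $h(\sigma)=-\infty$ otherwise. Sorting $D_i$ does not affect the other domains, so we obtain
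\[
\E U_{i-1}\le\E U_i+C_0\sqrt{n_iN}.
\]
Fix $\sigma_0$ sorted on every domain, and let $B_i$ be given by Lemma~\ref{inside} for $D_i$. The stated inequality holds with
\[
Z=U_0+\sum_i\big(\ip{X^{D_i}}{\sigma_0}+B_i\big),
\]
and $\E Z\le s_0+\E U_k+3C_0\sum_i\sqrt{n_iN}$. It remains to show that $\E U_k\le C\Lambda_1$.

Multiply each sign of $X^\times$ by the absolute value of an independent standard Gaussian, and call the resulting antisymmetric matrix $G$. By Jensen's inequality, $\E U_k\le\sqrt{\pi/2}\;\E\max\ip G\sigma$, where $\sigma$ ranges over orderings sorted on every domain. By (T1),
\[
\E\big(\ip G\sigma-\ip G{\sigma'}\big)^2\le4d(\sigma,\sigma')\le4\sum_u|\sigma(u)-\sigma'(u)| .
\]
The last expression is the increment variance of the process $2\sum_u\beta_u(\sigma(u))$, where the $\beta_u$ are independent standard Brownian motions. Apply (T4) and then maximize over each domain separately:
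\[
\E U_k\le C\sum_i\E\max_{0\le y_1\le\dots\le y_{n_i}\le N}\ \sum_{u=1}^{n_i}\beta_u(y_u).
\]
In the $i$-th term, round each $y_u$ down to a multiple of $N/n_i$. The largest oscillation of a Brownian motion over $n_i$ given intervals of length $N/n_i$ has mean at most $C\sqrt{(N/n_i)\log(2n_i)}$. So the $i$-th term is at most
\[
\sqrt{N/n_i}\;\Gamma(n_i)+C\sqrt{n_iN\log(2n_i)}.
\]
Lemma~\ref{stair}(a) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{value}]
\textit{Upper bound.} The $i$-th summand in Lemma~\ref{split} is at most $CN/\gamma_i$, as one sees by maximizing over $\inv_i$. It is also at most $Cn_i\sqrt N$, since $\inv_i\le n_i^2$. Hence $\Phi\le C(\Lambda_1+\Lambda_2)$.

\textit{Lower bound.} Split the domains into two families with at least $N/4$ vertices each. If some domain has at least $N/4$ vertices, it can form one family alone. Otherwise add domains to a family until it first reaches $N/4$ vertices.

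Use one family as the backbone $w_1,\dots,w_b$ of \textit{Insert}, and let $I$ index the other. Put $\xi_{uv}=X_{w_vu}$. The edges between a vertex $u$ in slot $x_u$ and the backbone contribute
\[
2\sum_{v\le x_u}\xi_{uv}-\sum_{v\le b}\xi_{uv}
\]
to the score. Choose the slots as functions of $\xi$ alone, and let $\sigma$ be the output of \textit{Insert}. All other edges are independent of $\sigma$, so
\begin{equation}\label{eq:insert}
\Phi\ge2\sum_{i\in I}\E\Big[\sum_{u\in D_i}\sum_{v\le x_u}\xi_{uv}-\gamma_i\inv_i(\sigma)\Big].
\end{equation}
We make two choices of slots. For each, we average \eqref{eq:insert} over the two choices of backbone, so that every domain is counted.

First, give each $D_i$ its best staircase. Then $\inv_i(\sigma)=0$, and Lemma~\ref{stair}(b) applies because $b\ge N/4$. This gives $\Phi\ge c\Lambda_1$.

Second, fix $c_0>0$ such that $\E(\sum_{v\le b}\xi_{uv})_+\ge c_0\sqrt N$, and let
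\[
j_i=\big\lfloor\min\{n_i,\,c_0\sqrt N/\gamma_i\}\big\rfloor .
\]
Set $x_u=b$ if $u$ is among the last $j_i$ vertices of $D_i$ and $\sum_{v\le b}\xi_{uv}>0$. Set $x_u=0$ for all other $u\in D_i$. Inversions occur only among the last $j_i$ vertices, so the $i$-th term of \eqref{eq:insert} is at least
\[
c_0j_i\sqrt N-\tfrac12\gamma_ij_i^2\ge\tfrac12c_0j_i\sqrt N .
\]
This gives $\Phi\ge c\Lambda_2-Ck\sqrt N$, where the last term accounts for the rounding. Since $k\sqrt N\le C\Lambda_1\le C\Phi$, we conclude that $\Phi\ge c\Lambda_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{error}}

\begin{proof}
Let $J=\sum_i\inv_i(\hat\sigma)$. Theorem~\ref{main} gives $\E J\le CkN/\gamma^2$. Dividing by $k\binom n2$ and using $\err\le1$ proves the upper bound.

For the lower bound, put $\theta=\min\{n,k/\gamma^2\}$. Then
\[
\Lambda_1=k\sqrt{nN}\log^{3/4}(2n),\qquad\Lambda_2=k\sqrt{nN\theta}.
\]
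Apply Lemma~\ref{split} to $\hat\sigma$ and drop the negative terms. Together with Theorem~\ref{value} and Cauchy--Schwarz, this gives
\[
c\Lambda_2\le\Phi\le C\Lambda_1+3C_0\sqrt{kN\,\E J}.
\]
If $\theta\ge C_1\log^{3/2}(2n)$ with $C_1$ large enough, the term $C\Lambda_1$ is at most half of the left-hand side. Hence $\E J\ge ckn\theta$ and $\E\err(\hat\sigma)\ge c\theta/n$, as claimed.

Finally, if $k=o(\gamma^2n)$, the upper bound tends to zero. Otherwise $\theta/n$ is bounded away from zero along a subsequence. The hypothesis of the lower bound eventually holds along that subsequence, so the expected error does not tend to zero.
\end{proof}

\end{document}
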